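\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{A SHORT CONVERGENCE PROOF FOR THE ADAPTIVE FRANK--WOLFE ALGORITHM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the Frank--Wolfe method with adaptively selected smoothness parameters $L_k$. For a convex, possibly nonsmooth, objective on a set of diameter $D$, Aivazian, Stonyakin, Pasechnyuk, Alkousa and Raigorodskii showed that the residual after $k$ iterations is at most $2D^2\max_{j<k}L_j/(k+2)$, and that a full step at least halves it. We derive both assertions from one inequality, which is read off the acceptance tests of the method. The rate follows by a single summation. The proof does not minimize a quadratic model, uses no auxiliary step sequence, and has no inductive bound to guess and verify. It also gives a stronger estimate, in which a harmonic mean of the $L_j$ replaces their maximum.
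\end{abstract}

\section*{Introduction}

The conditional gradient method goes back to Frank and Wolfe \cite{FW} and to Levitin and Polyak \cite{LP}. It reaches the feasible set only through linear minimization. For an $L$-smooth convex function on a set of diameter $D$, its standard guarantee is a residual of at most $2LD^2/(k+2)$ after $k$ iterations.

Accounts of the theory are given in \cite{Bomze,Braun}. Pedregosa, N\'egiar, Askari and Jaggi \cite{Pedregosa} analyzed a version in which $L$ is replaced by parameters $L_k$ found by backtracking. For a method of this kind, the main theorem of Aivazian et al.\ \cite[Theorem 1]{Source} gives the standard guarantee with $\max_{j<k}L_j$ in place of $L$, without assuming smoothness. It also states that a full step at least halves the residual. The proof there follows the case analysis of \cite{Bomze}. The simplest earlier argument known to us is a different one, which compares the actual step with the step $2/(k+2)$ and proceeds by induction \cite{Jaggi,PokuttaIntro,RT}.

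We prove the whole theorem without that comparison. The observation is that the acceptance test, suitably rearranged, has right-hand side $h+p-G$, where $h$ is the residual, $G$ is the duality gap and $p$ is a truncation of $G$. Since $G$ dominates both $h$ and $p$, this is at most $\min\{h,p\}$. The resulting inequality extends the full-step estimate of Bomze, Rinaldi and Zeffiro \cite[Lemma 2]{Bomze}, also found in \cite[Lemma 1]{Source}, to steps of every size. It then suffices to add up increments of reciprocals, a classical device (see \cite{Dunn} and \cite[\S2.1.5]{Nesterov}). No result from these works is used in the proof.

The note has three sections. The first fixes the notation and recalls the known arguments. The second states the algorithm and proves the theorem. The third gives an example in which our inequality is an equality at every iteration.

\section{General scheme of the Frank--Wolfe algorithm}

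Let $Q\subset\mathbb R^n$ be a compact convex set of diameter $D$ in an arbitrary norm $\|\cdot\|$. The problem is
\[
 \min_{x\in Q}f(x),
\]
where $f$ is convex and has a (sub)gradient $\nabla f(x)$ at each $x\in Q$. We fix a minimizer $x^*$ and put $f^*=f(x^*)$.

\subsection{The classical method}

From a point $x_k\in Q$ the method moves to $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k\in[0,1]$ and
\begin{equation}\label{direction}
 d_k=s_k-x_k,\qquad s_k\in\argmin_{s\in Q}\nabla f(x_k)^\top s.
\end{equation}
A step with $\alpha_k=1$ is called \emph{full}. Write $h_k=f(x_k)-f^*$ for the residual and $G_k=-\nabla f(x_k)^\top d_k$ for the duality gap. Convexity and the choice of $s_k$ give
\begin{equation}\label{gap}
 0\leq h_k\leq\nabla f(x_k)^\top(x_k-x^*)\leq G_k.
\end{equation}

\subsection{Known strategies for proving the rate}\label{known}

This subsection serves only for comparison. For the step $\alpha_k=\min\{G_k/(L\|d_k\|^2),1\}$, three arguments are in use.

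\begin{enumerate}
\item \emph{Case analysis} \cite[\S5.2]{Bomze}, \cite{Source}. Full steps are handled by a separate lemma, and the other steps satisfy $h_{k+1}\leq h_k-h_k^2/(2LD^2)$. An induction follows, whose base and step both split according to the type of step. In \cite{Source} there is a further split according to the size of $h_k$.

\item \emph{Comparison with a prescribed step} \cite{Jaggi}, \cite[Theorem 4.4]{PokuttaIntro}. A recent version for the present step rule is \cite[Theorems 4 and 8]{RT}. One checks that $\alpha_k$ minimizes the quadratic model on $[0,1]$ and deduces
\[
 h_{k+1}\leq(1-\gamma)h_k+\tfrac12\gamma^2LD^2\qquad\text{for all }\gamma\in[0,1].
\]
One then chooses $\gamma=2/(k+2)$, checks the first iterate, and verifies the proposed bound inductively, using $(k+1)(k+3)\leq(k+2)^2$. This carries over to the adaptive method. The halving property needs a second estimate, since it does not follow from the displayed one.

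\item \emph{Reciprocals of the residuals}; see, for example, \cite[proof of Theorem 3.5]{PokuttaBeyond}. One starts from
\[
 h_{k+1}\leq h_k-\tfrac12\min\bigl\{G_k,\;G_k^2/(L\|d_k\|^2)\bigr\}
\]
and bounds $1/h_{k+1}-1/h_k$ for each branch of the minimum. This inequality permits $h_1=h_0/2$ with $h_0$ arbitrarily large, so a bound independent of $h_0$ again needs a second estimate.
\end{enumerate}

Below, one estimate covers both types of step, the start of the process and the halving property.

\section{Theoretical analysis of the adaptive algorithm}

Algorithm \ref{alg} is \cite[Algorithm 2]{Source} in our notation.

\begin{algorithm}[!ht]
\caption{Adaptive Frank--Wolfe method.}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $N\geq1$, $x_0\in Q$, $L_{-1}>0$.
\FOR{$k=0,1,\ldots,N-1$}
\STATE Compute $d_k$ from \eqref{direction} and set $L_k=L_{k-1}/2$.
\STATE Set $c_k=L_k\|d_k\|^2$ and $\alpha_k=\min\{G_k/c_k,1\}$.
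\STATE If the test \eqref{test} fails, double $L_k$ and return to line 3.
\STATE Set $x_{k+1}=x_k+\alpha_kd_k$.
\ENDFOR
\ENSURE $x_N$.
\end{algorithmic}
\end{algorithm}

Its acceptance test is
\begin{equation}\label{test}
 f(x_k+\alpha_kd_k)\leq
 \begin{cases}
  f(x_k)-G_k^2/(2c_k), & \text{if }\alpha_k<1,\\
  f(x_k)-G_k+c_k/2, & \text{if }\alpha_k=1.
 \end{cases}
\end{equation}
From now on $L_k$, $c_k$ and $\alpha_k$ denote the accepted values.

\begin{remark}
If $d_k=0$, then $x_k$ is optimal by \eqref{gap} and the method stops. Thus $c_k>0$ whenever a step is taken. For nonsmooth $f$ the doubling need not terminate, so the statements below, like those of \cite{Source}, concern completed iterations.
\end{remark}

Put $p_k=\min\{G_k,c_k\}$. Everything rests on the following inequality.

\begin{lemma}\label{lem}
Every iteration of Algorithm \ref{alg} satisfies
\begin{equation}\label{key}
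 h_{k+1}+\frac{p_k^2}{2c_k}\leq m_k:=\min\{h_k,p_k\}.
\end{equation}
\end{lemma}

\begin{proof}
We have $p_k=G_k$ in the first line of \eqref{test} and $p_k=c_k$ in the second, so both lines read
\[
 h_{k+1}+\frac{p_k^2}{2c_k}\leq h_k+p_k-G_k.
\]
By \eqref{gap} and the definition of $p_k$, we have $G_k\geq\max\{h_k,p_k\}$, which gives \eqref{key}.
\end{proof}

We can now prove the main theorem of \cite{Source}, with a sharper bound inserted in the middle of \eqref{rate}.

\begin{theorem}\label{thm}
Let $f$ be convex. After any $k\geq1$ iterations of Algorithm \ref{alg},
\begin{equation}\label{rate}
 f(x_k)-f^*\leq\Biggl(\frac1{c_0}+\sum_{j=0}^{k-1}\frac1{2c_j}\Biggr)^{-1}
 \leq\frac{2D^2\max_{0\leq j<k}L_j}{k+2}.
\end{equation}
If the step leading to $x_k$ is full, that is, $\alpha_{k-1}=1$, then
\begin{equation}\label{half}
 f(x_k)-f^*\leq\frac{f(x_{k-1})-f^*}{2}.
\end{equation}
\end{theorem}

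\begin{proof}
We may assume $h_k>0$. By \eqref{key} the residuals do not increase, and $0<h_{j+1}\leq m_j\leq p_j$ for $j<k$. Hence, by \eqref{key} again,
\[
 \frac1{h_{j+1}}-\frac1{m_j}=\frac{m_j-h_{j+1}}{m_jh_{j+1}}
 \geq\frac{p_j^2/(2c_j)}{p_j^2}=\frac1{2c_j}.
\]
Sum over $j<k$. Since $m_j\leq h_j$ and $m_0\leq c_0$, the left-hand sides add up to at most $1/h_k-1/c_0$. Together with $c_j\leq L_jD^2$, this proves \eqref{rate}.

If $\alpha_j=1$, then $p_j=c_j$, and \eqref{key} gives $h_{j+1}+p_j/2\leq m_j\leq(h_j+p_j)/2$. For $j=k-1$ this is \eqref{half}.
\end{proof}

We add two comments on the statement.

\begin{remark}
In \cite[Theorem 1]{Source} the condition for \eqref{half} is printed as $\alpha_k=1$. This is an indexing slip: what is proved there, through Lemma 1 of that paper, is the version with $\alpha_{k-1}=1$. The printed version fails for $f(x)=x$ on $[0,1]$ with $x_0=1$ and $L_{-1}=6$. In that case $L_0=3$, $x_1=2/3$, $L_1=3/2$ and $\alpha_1=1$, while $h_1>h_0/2$.
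\end{remark}

\begin{remark}
The first inequality in \eqref{rate} implies
\[
 f(x_k)-f^*\leq\frac{2D^2H_k}{k+2},\qquad
 H_k=\frac{k+2}{2/L_0+\sum_{j<k}1/L_j}.
\]
Here $H_k$ is the harmonic mean of $L_0,\ldots,L_{k-1}$, with $L_0$ counted three times. In particular, $f(x_k)\to f^*$ along any infinite run with $\sum_j1/L_j=\infty$. This allows $L_j$ to grow linearly in $j$, in which case the bound with the maximum does not tend to zero. For smooth problems, a bound in terms of the arithmetic mean is stated in \cite[Theorem 3]{Pedregosa}.
\end{remark}

\section{An exactly solvable example}

The following example is not needed for Theorem \ref{thm}. It shows that the short argument loses nothing in the leading constant. As in the usual lower bound \cite{Jaggi}, the method picks up one new vertex of a simplex per iteration. We use the sequence $a_0=1$, $a_{k+1}=a_k-a_k^2/2$, familiar as an open-loop step rule \cite{Dunn}.

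Let $Q\subset\mathbb R^{N+2}$ be the unit simplex with vertices $e_0,\ldots,e_{N+1}$. Take the $\ell_\infty$-norm, so that $D=1$, and write $x^{(i)}$ for the coordinates of $x$. Define
\[
 f(x)=\max_{0\leq i\leq N}w_ix^{(i)},\qquad w_0=1,\quad w_{i+1}=a_{i+1}/a_i.
\]
Then $f^*=f(e_{N+1})=0$.

\begin{proposition}
For $x_0=e_0$ and $L_{-1}=2$, Algorithm \ref{alg} may choose $s_k=e_{k+1}$ for all $k<N$. With this choice, $L_k=1$ and \eqref{key} is an equality for all $k<N$, and $h_N=a_N$.
\end{proposition}

\begin{proof}
Suppose that $x_k^{(i)}=0$ for $i>k$, and that the maximum defining $f(x_k)$ equals $a_k$ and is attained only at $i=k$. This holds for $k=0$. Then $\nabla f(x_k)=w_ke_k$, so $s_k=e_{k+1}$ is admissible, $G_k=h_k=a_k$ and $\|d_k\|=1$. For $t\in[0,1]$,
\[
 f(x_k+td_k)=\max\{(1-t)a_k,\;ta_{k+1}/a_k\}.
\]
For $k=0$ the first trial parameter is $1$. For $k\geq1$, given $L_{k-1}=1$, it is $1/2$. The latter gives the step $2a_k\leq1$ and a value of at least $2a_{k+1}>a_k$. It is rejected, since accepted steps do not increase $f$.

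The parameter $1$ gives the step $a_k$ and the value $\max\{a_k-a_k^2,a_{k+1}\}=a_{k+1}$, attained only at $i=k+1$. Thus \eqref{test} and \eqref{key} hold with equality, $L_k=1$, and our supposition holds for $k+1$.
\end{proof}

Since $a_k\to0$ and $1/a_{k+1}-1/a_k=1/(2-a_k)\to1/2$, we have $(N+2)a_N\to2$. Hence the factor $2$ in the last bound of \eqref{rate} cannot be lowered in the generality of Theorem \ref{thm}. We make no such claim for smooth objectives or for the Euclidean norm.

\section*{Conclusion}

The acceptance test of the adaptive Frank--Wolfe method and the bound $h_k\leq G_k$ combine into the single inequality \eqref{key}. On a full step it gives the halving of the residual. Summed in reciprocal form, it gives the sublinear rate, with a harmonic mean of the accepted parameters in place of their maximum.

\end{document}
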